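# Lower Bounds on Clause Variables in CERES for Propositional Proof Schemata

Claude

*Autonomous unpublished manuscript*

## Abstract

Schematic Ceres eliminates cuts from a recursively defined sequence of proofs by refuting its characteristic clause sets with a resolution proof schema. For propositional proof schemata, Condoluci showed that resolution proof schemata without extra arguments are incomplete. He also showed that one clause variable is enough if the clauses are first saturated by weakenings chosen outside the schema.

We measure the cost of doing without saturation. For every $t\ge1$ we construct a proof schema, of size polynomial in $t$, whose characteristic clause sets have a refutation schema with $2^t$ clause variables. Every refutation schema with fewer clause variables passes through $2^{\Omega(N)}$ control states on the $N$-th instance. So exactly $2^t$ clause variables are needed as long as integer arguments are subexponential in $N$, even with mutual recursion, atom variables and any number of integer variables.

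We also prove that primitive recursive schemata with linear indices and no integer variables cannot refute these clause sets, however many clause variables they have. Both lower bounds concern refutations whose leaves are characteristic clauses.

## Introduction

This paper asks how far Condoluci's completeness theorem for propositional schemata [Con16] can be improved by removing its saturation step.

A **proof schema** describes a sequence of proofs by primitive recursion. The cut-elimination method Ceres [BL00], extended to schemata in [DLRW13], extracts from it a sequence of unsatisfiable *characteristic clause sets*. It then asks for one **resolution proof schema** refuting all of them. Such a schema can carry an unfinished clause down the recursion in a **clause variable**, as in this example from [Con16]:

$$\boldsymbol\rho(0;X)\equiv X,\qquad \boldsymbol\rho(n+1;X)\equiv \mathrm r\big(\boldsymbol\rho(n;X\circ(\vdash P(n))),\ \boldsymbol\rho(n;X\circ(P(n)\vdash));\ P(n)\big).$$

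It refutes the *top clause set*, which contains all $2^N$ full clauses on $P(0),\dots,P(N-1)$.

Section 4.1 of [Con16] shows that schemata with no argument besides $n$ are incomplete. Theorem 8 there obtains completeness by **saturation**: one refutes a top clause set with a single clause variable, and then derives each leaf by weakening from some characteristic clause. That clause is chosen after evaluation, so the schema does not describe it. As alternatives, the thesis discusses integer variables, atom variables, mutual recursion and richer arithmetic.

We give proof schemata $\varphi_t$, of size polynomial in $t$, with the following properties. Throughout, the leaves of a refutation must be characteristic clauses.

- **Clause variables** (Theorem 1). Among schemata whose integer arguments are $2^{o(N)}$, the least number of clause variables needed for $\varphi_t$ is exactly $2^t$. This holds with all of the above extensions. Thus the hierarchy by number of clause variables is infinite, and such refutation schemata can be superpolynomially larger than the proof schema.
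- **Integer variables** (Theorem 2). With primitive recursion, linear indices and no integer variables, no number of clause variables is enough. This is the language in which Theorem 8 refutes top clause sets. Section 4.2 of [Con16] argues informally that it is incomplete without saturation.

Clause variables come from [DLRW13], and a similar device appears in [AP11]. Cerna [Cer16] gives a particular refutation that does not fit the format of [DLRW13]. We know of no earlier result showing that more than one clause variable can be necessary. Theorem 6 of [Con16] claims incompleteness even with integer variables, but its example is refutable (see Section 4.2), and we do not use it.

Clause variables resemble the write-only registers of cost register automata and streaming transducers, whose minimization is studied in [DRT16, BGMP16]. Those register machines read their input once. A refutation may resolve on an atom many times, in any order, and the lower bound has to cover this. From proof complexity we borrow the view of refutations as branching programs [LNNW95], random restrictions [BP96] and adversary arguments [Pud00].

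The paper is organized in this way:

- Section 1 fixes the definitions and translates schemata into programs;
- Section 2 constructs $\varphi_t$ and computes its characteristic clause sets;
- Section 3 gives the upper bounds;
- Section 4 proves the two lower bounds;
- Section 5 concludes and lists open questions.

## 1 Preliminaries

### 1.1 Characteristic clause sets

We use the calculus and the proof schemata of [Con16, Chapters 1–2]. Axioms are atomic, the premises of $\wedge{:}r$ and $\vee{:}l$ share their context, and indices have the form $\alpha n+\beta$ with $\alpha,\beta\in\mathbb N$. A clause is a set of literals, with antecedent atoms counted as negative. The composition $\circ$ is union, and $\mathcal C\times\mathcal D=\{C\cup D: C\in\mathcal C, D\in\mathcal D\}$.

A *configuration* selects some formula occurrences of the end-sequent. An occurrence in a proof is *tracked* if it is an ancestor of a selected occurrence or of a cut formula.

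**Definition 1** (Characteristic clause set)**.** The clause set of a proof under a configuration is defined inductively.

- An axiom gives the single clause formed by its tracked atoms.
- A unary inference leaves the set unchanged.
- A binary inference gives the union of the two sets if it is a cut or its principal formula is tracked. Otherwise it gives their product.

For the empty configuration and the $N$-th instance of a proof schema $\varphi$, we obtain $\mathrm{CL}(\varphi\downarrow N)$. The *characteristic term schema* $\Theta(\varphi)$ describes these sets recursively, writing $\oplus$ for union and $\otimes$ for product.

### 1.2 Resolution proof schemata

If $\gamma,\delta$ have end-clauses $C,D$, then $\mathrm r(\gamma,\delta;Q)$ has end-clause $(C\setminus\{Q\})\cup(D\setminus\{\neg Q\})$. As in [Con16, Definition 23], the pivot $Q$ need not occur. A *refutation of* $\mathcal C$ has all its leaves in $\mathcal C$ and an empty end-clause. Our lower bounds remain true if pivots must occur. They also remain true if weakening steps are allowed, since these can be erased.

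**Definition 2** (Resolution proof schema)**.** A *resolution proof schema* is a term together with finitely many symbols
$$\boldsymbol\rho(n;\,u_1,\dots,u_l;\,X_1,\dots,X_k),$$
each defined by cases for $0$ and $n+1$. The $u_j$ are integer variables and the $X_j$ are clause variables. The term and the defining bodies are built with $\mathrm r$ from calls and clause schemata. Clause schemata are built with $\circ$ from literals, clause variables and recursively defined clauses.

Unless stated otherwise, we allow mutual recursion, variables for atoms or propositional symbols, and arbitrary arithmetic functions, provided that evaluation terminates. The schema *has $k$ clause variables* if no symbol has more than $k$. It is a *refutation schema for* $\Theta(\varphi)$ if its value at each $N$ refutes $\mathrm{CL}(\varphi\downarrow N)$.

**Definition 3** (Control state)**.** The *control state* of a call is its symbol together with the values of all arguments other than clauses. A schema is *subexponential* if all integer arguments in its evaluation at $N$ are $2^{o(N)}$. This includes recursion arguments and the indices of atom arguments.

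A subexponential schema has $2^{o(N)}$ control states at $N$. For example, every schema with polynomial arithmetic and no integer variables is subexponential.

### 1.3 Programs

A schema can compose clause arguments and pass them on, but it cannot inspect them. The following model keeps only this feature.

**Definition 4** (Program)**.** For $k\ge1$, a *$k$-program* is a finite rooted acyclic graph with three kinds of nodes:

- a *resolution node* has two outgoing arcs, labelled $Q$ and $\neg Q$ for some atom $Q$;
- an *assignment node* has one outgoing arc and performs simultaneous assignments $X_p:=C_p\cup\bigcup_{q\in J_p}X_q$ for $1\le p\le k$, with fixed clauses $C_p$, called *constants*, and fixed sets $J_p\subseteq\{1,\dots,k\}$;
- a *leaf* outputs $X_1$.

All variables are empty at the root. The program *refutes* $\mathcal C$ if, on every path from the root to a leaf, the output belongs to $\mathcal C$ and each of its literals labels an arc of the path.

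A path may carry both labels $Q$ and $\neg Q$, and the condition applies to such paths too.

**Lemma 1.** Suppose that a schema with $k$ clause variables evaluates at $N$ to a refutation of $\mathcal C$, using $M$ control states. Then some $k$-program with $O(M+1)$ nodes refutes $\mathcal C$. The implied constant depends only on the schema.

*Proof.* Take one copy of the initial term, and one copy of the appropriate body for each control state. Once the control state is fixed, every clause schema in the body is the union of a fixed clause and some variables. So a call becomes an assignment node leading to the copy for the called state. A clause at a leaf becomes an assignment node followed by a leaf. A term $\mathrm r(\gamma,\delta;Q)$ becomes a resolution node, with label $Q$ towards $\gamma$ and $\neg Q$ towards $\delta$.

The graph is acyclic because evaluation terminates, and its paths are the branches of the refutation. A literal of a leaf is absent from the end-clause only if it is removed somewhere on its branch. □

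## 2 Clause Sets of Walks

We first describe the clauses we want, and then give a proof schema that produces them.

### 2.1 Walks

Fix $t\ge1$, and put $K=2^t$, $m=3t+1$ and $G=\mathbb F_2^m$. Let $e_1,\dots,e_m$ be the standard basis and $e_0=0$. Then $G=V\oplus W$, where
$$V=\langle e_1,\dots,e_t\rangle,\quad |V|=K,\qquad W=\langle e_{t+1},\dots,e_m\rangle,\quad |W|=2K^2 .$$
For $c\in G$ write $\hat c=\sum_j c_j2^{j-1}$.

The atoms are $A=A(0)$, the $P_j(i)$ for $1\le j\le m$, and the $Z(i)$. A literal on $P_j(i)$ has *level* $i$. For a *letter* $a\in\{0,\dots,m\}$ let
$$R_a(i)=\{\neg P_j(i): j=a\}\cup\{P_j(i): j\ne a\},\qquad j \text{ ranging over }1,\dots,m.$$
This clause is false exactly when $P_a(i)$ is the only true atom among the $P_j(i)$, or, for $a=0$, when none is true.

**Definition 5** (Walk)**.** Fix $N$. A *move* is a triple $(i,a,c)$ with level $0\le i<N$, letter $a$, and $c\in G$. It leads from $c$ to $c+e_a$. Its atom is
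$$z(i,a,c)=Z\big(2^m((m+1)i+a)+\hat c\big).$$
A clause *contains the move* if it contains a literal on this atom.

A *walk* is a possibly empty sequence of consecutive moves at levels $N-1,N-2,\dots$ that starts in $V$. It is *accepting* if it uses all $N$ levels and ends in $W$. A *clause of the walk* consists of $R_a(i)$ and one literal on $z(i,a,c)$, for each of its moves $(i,a,c)$.

Since $G=V\oplus W$, each sequence of $N$ letters belongs to exactly one accepting walk.

**Example 1.** Let $t=1$ and $N=3$, with letters $1,3,0$ at levels $2,1,0$. The accepting walk visits $e_1,0,e_3,e_3$. Its starting point depends on letters that come later.

**Definition 6** (Complete and aborted clauses)**.** A *complete clause* is a clause of an accepting walk together with the literal $A$.

An *obstruction at level* $i$ is a clause on $P_1(i),\dots,P_m(i)$ containing two negative literals or a complementary pair. An *aborted clause* is the union of an obstruction at some level $i<N$ and a clause of a walk that uses exactly the levels above $i$.

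A clause is *live* if it does not contain $\neg A$.

### 2.2 The proof schema

**Proposition 1.** There is a proof schema $\varphi_t$, of size polynomial in $t$, such that for every $N$:

1. $\mathrm{CL}(\varphi_t\downarrow N)$ contains $\{\neg A\}$ and all complete clauses;
2. it contains all aborted clauses with an obstruction $\{\neg P_j(i),\neg P_{j'}(i)\}$, $j\ne j'$;
3. each of its live clauses is complete or aborted.

The schema has one recursive proof symbol, whose end-sequent has $8t+6$ formulas.

*Proof.* The idea is to store the current point of the walk in the configuration. Let $B=A\vee\neg A$, and let $\Gamma$ be the list $A,\neg A,B$. Define
$$\begin{aligned}
&\mathbf S_j(0)\equiv A, &&\mathbf S_j(n+1)\equiv (P_j(n)\wedge\neg\mathbf S_j(n))\vee(\neg P_j(n)\wedge\mathbf S_j(n)) &&(1\le j\le t),\\
&\mathbf Z_0(n):= Z(n)\wedge\neg Z(n), &&\mathbf Z_j(n):=\mathbf Z_{j-1}(2n)\wedge\mathbf Z_{j-1}(2n+1) &&(1\le j\le m),\\
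&\mathbf H(0)\equiv A, &&\mathbf H(n+1)\equiv\mathbf H(n)\wedge\bigwedge_{j=1}^m(P_j(n)\wedge\neg P_j(n))\wedge\bigwedge_{a=0}^m\mathbf Z_m((m+1)n+a).
\end{aligned}$$
The occurrences of $\Gamma$, $\mathbf H$ and $\mathbf Z_j$ will never be tracked. By contraction and $\wedge{:}l$ they supply untracked copies of $Q$ and $\neg Q$ for each atom $Q$ that we need.

We describe proofs from the end-sequent upwards, omitting structural and definition inferences. Write $\mathrm{lv}(\pi)$ for the set of live clauses of $\pi$ under the configuration at hand. Taking live clauses commutes with unions and products. We use four constructions.

- *Cut.* A cut between two premises with the same context, together with contractions, gives the union of their clause sets.
- *Product.* Two proofs of the same sequent are joined by $\vee{:}l$ on a copy of the $B$ in $\Gamma$, both disjuncts being weakened away. This gives the product.
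- *Emitting an atom.* An occurrence of an atom $Q$ is closed by the axiom $Q\vdash Q$, whose other side comes from the untracked supply. The resulting clause is $\{\neg Q\}$ for a tracked antecedent occurrence, $\{Q\}$ for a tracked succedent occurrence, and empty for an untracked one.
- *Guarding $\pi$ by an antecedent occurrence $B'$ of $B$.* Apply $\vee{:}l$ to a copy of $B'$. In the premise with $A$, take the product of $\pi$ and the emission of this $A$. In the other premise, emit the $A$ of $\Gamma$. The live clauses are $\mathrm{lv}(\pi)$ if $B'$ is untracked, and $\{\emptyset\}$ if it is tracked.

Let $\vec B=B_1^0,B_1^1,\dots,B_m^0,B_m^1$ be $2m$ further occurrences of $B$, and put
$$\Sigma(n):=\quad \Gamma,\ \mathbf H(n),\ \vec B,\ \mathbf S_1(n),\dots,\mathbf S_t(n)\ \vdash\ \mathbf S_1(n),\dots,\mathbf S_t(n).$$
For $c\in G$, the configuration $\Omega_c$ selects $B_j^{1-c_j}$ for each $j\le m$. For each $j\le t$ it also selects the left $\mathbf S_j$ if $c_j=1$, and the right $\mathbf S_j$ if $c_j=0$.

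**Proof schema: $\boldsymbol\lambda_j$.** Its end-sequent is $\Gamma,\mathbf Z_j(n),\vec B\vdash$. The proof $\boldsymbol\lambda_0(n)$ cuts on $Z(n)$ and emits the cut atom in both premises. For $1\le j\le m$, the proof $\boldsymbol\lambda_j(n)$ is the product of $\boldsymbol\lambda_{j-1}(2n)$ guarded by $B_j^0$ and $\boldsymbol\lambda_{j-1}(2n+1)$ guarded by $B_j^1$.

When $\vec B$ is tracked as in $\Omega_c$, we have $\mathrm{lv}(\boldsymbol\lambda_j(n))=\mathrm{lv}(\boldsymbol\lambda_{j-1}(2n+c_j))$. Hence the live clauses of $\boldsymbol\lambda_m(n)$ are the two unit clauses on $Z(2^mn+\hat c)$.

**Proof schema: $\boldsymbol\psi$.** This is the recursive symbol, with end-sequent $\Sigma(n)$. Let $\mathcal T_c(i)$ be the set of live clauses of $\boldsymbol\psi(i)$ under $\Omega_c$.

The base case is the product of $t$ axioms $A\vdash A$, the $j$-th of which pairs the two occurrences of $\mathbf S_j(0)$. Therefore
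$$\mathcal T_c(0)=\{\{A\}\}\ \text{ if } c\in W,\qquad \mathcal T_c(0)=\emptyset\ \text{ otherwise.}\tag{1}$$

The proof $\boldsymbol\psi(n+1)$ has three stages.

(i) Cut on $P_1(n),\dots,P_m(n)$ in turn. As soon as two cut atoms stand in the antecedent, close the branch with the product of their emissions. This gives all clauses $\{\neg P_j(n),\neg P_{j'}(n)\}$ with $j\ne j'$. One branch remains for each letter $a$. On it, the cut atoms form the clause $R_a(n)$.

(ii) On branch $a$, unfold both occurrences of each $\mathbf S_j(n+1)$. Call the first disjunct *active* if $j=a$, and the second one otherwise.

- On the left, apply $\vee{:}l$. Close the inactive disjunct by an axiom pairing its $P_j(n)$ with the cut atom. Keep the second conjunct of the active disjunct.
- On the right, select the active disjunct and apply $\wedge{:}r$. Close its first conjunct against the cut atom, and keep the second.

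This leaves one $\mathbf S_j(n)$ on each side. The two have changed sides, through the negation rules, exactly when $j=a$. Each side premise either multiplies the clause set by a literal of $R_a(n)$, if the unfolded occurrence is untracked, or adds the clause $\{P_j(n),\neg P_j(n)\}$, if it is tracked.

(iii) Take the product of the emissions of all $m$ cut atoms, of $\boldsymbol\lambda_m((m+1)n+a)$, and of the link $\boldsymbol\psi(n)$. If $a\neq0$, exchange $B_a^0$ and $B_a^1$ just below the link. The link then has configuration $\Omega_{c+e_a}$.

Altogether,
$$\mathcal T_c(i+1)=\mathcal E_c(i)\ \cup\ \bigcup_{a=0}^m\ \{R_a(i)\}\times\big\{\{z(i,a,c)\},\{\neg z(i,a,c)\}\big\}\times\mathcal T_{c+e_a}(i).\tag{2}$$
Here $\mathcal E_c(i)$ is a set of obstructions at level $i$ that includes all those from stage (i).

**Proof schema: $\boldsymbol\chi_j$.** Its end-sequent is $\Sigma(n)$. Put $\boldsymbol\chi_0=\boldsymbol\psi$. For $1\le j\le t$, the proof $\boldsymbol\chi_j(n)$ cuts on $\mathbf S_j(n)$ and uses $\boldsymbol\chi_{j-1}(n)$ in both premises. In each premise the cut formula takes the place of the old $\mathbf S_j(n)$ on its side, which is weakened away. In the premise where it stands on the left, $B_j^0$ and $B_j^1$ are exchanged.

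**Proof schema: $\varphi_t$.** Its end-sequent is $\Sigma(n)$ without $\vec B$. Cut on $B$. In the left premise, select the disjunct $\neg A$, apply $\neg{:}r$ and emit $A$, which gives $\{\neg A\}$. In the right premise, obtain all $B_j^1$ as copies of the cut formula and all $B_j^0$ as copies of the $B$ in $\Gamma$. Then use $\boldsymbol\chi_t(n)$.

This reaches $\boldsymbol\psi(n)$ with exactly the configurations $\Omega_c$ for $c\in V$. So the live characteristic clauses are $\bigcup_{c\in V}\mathcal T_c(N)$, and unfolding (1) and (2) proves items 1–3. There are $O(m)$ definitions, each of size polynomial in $m$, and $\Sigma$ has $4+2m+2t=8t+6$ formulas. □

*Remark*: we used non-recursive definitions, as [Con16, Chapter 6] does for proofs. They can be put in strict primitive recursive form by adding dummy base cases and shifting the arguments of $\mathbf Z_j$ and $\boldsymbol\lambda_j$ by one. Only the instance $N=0$ changes.

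## 3 Refutation Schemata

We refute $\Theta(\varphi_t)$ by following all $K$ candidate walks at once.

**Proposition 2.** $\Theta(\varphi_t)$ has a subexponential refutation schema with $K$ clause variables and linear indices in each of the following languages:

1. mutual recursion, without integer variables;
2. primitive recursion, with integer variables.

*Proof.* (1) Use symbols $\boldsymbol\rho_g$ for $g\in G$, and variables $X_c$ for $c\in V$. At a call $\boldsymbol\rho_g(i;\vec X)$, the variable $X_c$ will hold a clause of a walk from $c$ to $c+g$ through the levels $N-1,\dots,i$. All its literals will have been resolved on the current branch.

The body of $\boldsymbol\rho_g(n+1;\vec X)$ starts with a full resolution tree on $P_1(n),\dots,P_m(n)$. A branch with two negative labels $\neg P_j(n),\neg P_{j'}(n)$ ends in the aborted clause $X_0\circ\{\neg P_j(n),\neg P_{j'}(n)\}$. On any other branch the labels form some $R_a(n)$. Continue there with a full tree on the $K$ atoms $z(n,a,c+g)$, obtaining labels $\ell_c$, and call
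$$\boldsymbol\rho_{g+e_a}\big(n;\ (X_c\circ R_a(n)\circ\{\ell_c\})_{c\in V}\big).$$
Let $\boldsymbol\rho_g(0;\vec X)\equiv X_c\circ\{A\}$ for the unique $c\in V$ with $c+g\in W$. This is a complete clause. The refutation schema is $\mathrm r(\boldsymbol\rho_0(n;\emptyset,\dots,\emptyset),\{\neg A\};A)$.

(2) The $K$ walks always stand at the points $d+w$, $d\in V$, for a common $w\in W$. Use one symbol, and let $X_d$ belong to the walk that currently stands at $d+w$. Add integer variables $u_h$, $h\in W$, holding $\widehat{w+h}$.

The atom $z(n,a,d+w)$ has the linear index $2^m((m+1)n+a)+\hat d+u_0$. A letter $1\le a\le t$ permutes the clause variables, and a letter $a>t$ permutes the integer variables. The base case is $X_0\circ\{A\}$, and the rest is as in (1). □

There is also a general bound for term schemata of the same shape as $\Theta(\varphi_t)$. It is close to the construction in [AP11], which keeps one variable for each formula of a tableau node.

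**Definition 7** (Layered term schema)**.** A term schema is *layered*, with $d$ symbols, if:

- it is built by $\oplus,\otimes$ from ground clauses and $\mathbf T_1(n),\dots,\mathbf T_d(n)$;
- each $\mathbf T_j(0)$ is ground, and each $\mathbf T_j(n+1)$ is built from clause schemata and $\mathbf T_1(n),\dots,\mathbf T_d(n)$;
- as $n$ varies, the non-ground atom schemata give pairwise distinct atoms, none of which is one of the ground atoms.

**Proposition 3.** A layered term schema with $d$ symbols and unsatisfiable instances has a subexponential refutation schema with $d$ clause variables, using mutual recursion and one integer variable.

*Proof.* Resolve on all ground atoms. Then resolve on the atoms of steps $i=0,\dots,N-1$, counting $i$ upwards in the integer variable while the recursion argument goes down. No atom is resolved twice, so a branch determines the assignment that falsifies its labels.

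The current symbol records the values of the ground atoms, and the set of $j$ for which $\mathbf T_j(i)$ has a false clause. For such $j$, the variable $X_j$ holds one. A false clause of a union is a false clause of one operand, and a false clause of a product is a composition of two false clauses. So these data can be updated from $i$ to $i+1$. At $i=N$, unsatisfiability provides a false clause of the whole term. □

Suppose that a proof schema has one recursive symbol, with $s$ formulas in its end-sequent, and that $\Theta$ is layered once the non-recursive symbols are unfolded. There are at most $2^s$ configurations, so $2^s$ clause variables suffice. The schema $\varphi_t$ is of this kind, and $K=2^{(s-6)/8}$.

## 4 Incompleteness

Both lower bounds start from the same preparation. Fix $N\ge1$ and a $k$-program refuting $\mathrm{CL}(\varphi_t\downarrow N)$.

Let $a(i)=1+(i\bmod m)$ and $x_i=P_{a(i)}(i)$ for $0\le i<N$. We identify $y\in\{0,1\}^N$ with the assignment that gives $x_i$ the value $y_i$ and makes every other atom false. No such assignment falsifies an obstruction.

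A move $(i,a,c)$ *agrees* with $y$ if $y$ falsifies $R_a(i)$. This means that $a=a(i)$ if $y_i=1$, and $a=0$ otherwise. For a set $\Delta$ of levels put
$$\sigma_y(\Delta)=\sum_{i\in\Delta}y_i\,e_{a(i)}.$$

We modify the program in two ways.

- Delete every arc labelled $\neg Q$ where $Q$ is not one of the $x_i$, and delete the nodes that become unreachable. No remaining arc is labelled $\neg A$, so all outputs are now live.
- Whenever a constant contains a move $(i,a,c)$, add $R_a(i)$ to it. No output changes, because a live characteristic clause containing this move already contains $R_a(i)$.

The condition of Definition 4 still holds on all remaining paths. Every arc whose label is false under some $y$, and whose source is still reachable, has been kept.

### 4.1 Clause variables

We play an adversary that follows arcs whose labels are false under its current assignment. It changes that assignment whenever the program writes to its variables. First we record what the program must still resolve.

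**Definition 8** (Debt)**.** For a node $v$, let $F_v$ be the set of labels common to all paths from the root to $v$. Along a path, the *debt* $O_p$ of $X_p$ evolves as follows:

- it is initially empty;
- an arc labelled $\ell$ removes $\ell$ from every debt;
- an assignment node $v$ performs $O_p:=(C_p\setminus F_v)\cup\bigcup_{q\in J_p}O_q$.

For $J\subseteq\{1,\dots,k\}$, we write $X_J$ and $O_J$ for the corresponding unions.

Note that if an arc leads from $v$ to $v'$, then $F_{v'}$ is contained in $F_v$ together with the label of the arc, if it has one.

**Lemma 2.** At a leaf, $O_1$ is empty.

*Proof.* Suppose that $\ell\in O_1$. Then $\ell$ was introduced at an assignment node $v$ with $\ell\notin F_v$, it was passed on to the output, and it labels no arc after $v$. Replace the part of the path before $v$ by one that avoids the label $\ell$. The output still contains $\ell$, but no arc of the new path is labelled $\ell$. □

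**Lemma 3.** Let $N\ge m2^{K+3}$ and $L=\lfloor N/m\rfloor$. Every $(K-1)$-program refuting $\mathrm{CL}(\varphi_t\downarrow N)$ has at least $\frac12(4/3)^{L/4}$ nodes.

*Proof.* Put $k=K-1$, and suppose that there is a smaller program, prepared as above.

**A restriction.** The *windows* are the $L$ intervals of levels $\{mb,\dots,mb+m-1\}$, $0\le b<L$. In each window, the vectors $e_{a(i)}$ form a basis of $G$. A set of literals *touches* a window if it has a literal on some $x_i$ with $i$ in that window.

Freeze each window independently with probability $1/2$, giving its atoms $x_i$ random values. If $F_v$ touches at least $L/4$ windows, then the probability that none of its literals becomes true is at most $(3/4)^{L/4}$. With probability at least $1/2$, at least $L/2$ windows stay free.

By the union bound, we can fix an outcome with at least $L/2$ free windows in which every such $F_v$ has a true literal. From now on, all assignments extend the frozen values. If one of them falsifies $F_v$, then $F_v$ touches fewer than $L/4$ windows.

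**The invariant.** At a given point of a path, call $J$ *dangerous for* $y$ if:

- (D1) $y$ falsifies $O_J$;
- (D2) $X_J$ contains at least one move;
- (D3) some accepting walk includes all moves of $X_J$ and agrees with $y$ at all other levels.

We build a path and maintain an assignment $y$ such that, at the current node $v$:

- (I1) $y$ falsifies $F_v$;
- (I2) in each $X_p$, every $P$-literal of the lowest level occurring in $X_p$ is false under $y$ or belongs to $O_p$;
- (I3) no set $J$ is dangerous for $y$.

All three hold at the root. They cannot hold at a leaf. There, Lemma 2 and (I2) show that the output is not aborted, since $y$ falsifies no obstruction. So the output is complete, and $\{1\}$ is dangerous.

As the graph is finite and acyclic, it suffices to show that we can always go on. At a resolution node, we follow the arc whose label is false under $y$. Only a false literal leaves the debts, so all three conditions are preserved.

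**Assignment nodes.** Perform the assignment at $v$, at first keeping $y$. Condition (I1) is preserved. So is (I2), because a literal coming from a constant lies in $F_v$ or enters the debt. We claim:

$(*)$ If $J$ is now dangerous for $y$, then $R_a(i)\subseteq F_v\cup O_J$ for every move $(i,a,c)$ of $X_J$.

Write $X_J=C\cup X^{\rm old}_{J'}$ and $O_J=(C\setminus F_v)\cup O^{\rm old}_{J'}$, where $C$ is a union of constants. By (I1) and (D1), $y$ falsifies $C$, so every move of $C$ agrees with $y$. Hence $J'$ satisfied (D1) and (D3) before the assignment. By (I3), $X^{\rm old}_{J'}$ contained no move. Thus all moves of $X_J$ come from $C$, and $(*)$ follows.

To restore (I3), we shall change $y$ in one window. Call $J$ a *candidate* if $X_J$ contains a move and has at most one move at each level. Only candidates can be dangerous for any assignment.

The moves of a candidate divide the other levels into possibly empty *gaps*: a top gap, inner gaps between successive moves, and a bottom gap. Let $\Delta$ be a gap. Let the move above it end in $c$ and the move below it start in $c'$, where these moves exist. We call $\Delta$ *closed under* $y$ if
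$$c'+\sigma_y(\Delta)\in V\ \ \text{(top)},\qquad c+\sigma_y(\Delta)=c'\ \ \text{(inner)},\qquad c+\sigma_y(\Delta)\in W\ \ \text{(bottom)}.$$
Condition (D3) says exactly that all gaps are closed.

**Choosing the window.** For each candidate $J$, mark at most two windows.

- (a) If (D1) fails for $y$, choose a literal of $O_J$ that is true under $y$. Mark the window it touches, if any.
- (b) If (D1) holds but some gap is not closed, choose such a gap. Mark the windows containing the levels of the moves that bound it.
- (c) If $J$ is dangerous for $y$, mark the windows containing the levels of its highest and lowest moves.

For each $p$, also mark the window containing the lowest level of a $P$-literal in $X_p$, if any.

There are at most $2^{k+1}+k\le L/4$ marks, while more than $L/4$ free windows are untouched by $F_v$. Choose an unmarked window $I$ among the latter. For $g\in G$, let $y^g$ be the unique assignment that equals $y$ outside $I$ and satisfies $\sigma_{y^g}(I)=\sigma_y(I)+g$. Every $y^g$ satisfies (I1) and (I2).

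*If $g\neq0$ and $J$ is dangerous for $y^g$, then $I$ lies inside a gap of $J$.* We check the three cases.

- Case (a) cannot occur, since the chosen literal stays true.
- In case (b), the chosen gap has become closed, so it meets $I$. The interval $I$ contains no level bounding this gap, so it lies inside the gap.
- In case (c), $I$ lies in the top gap, in the bottom gap, or strictly between the highest and lowest moves. Suppose the last, and take $i\in I$ with $y_i\ne y^g_i$. If $X_J$ has a move $(i,a,c)$, then by $(*)$ the literal of $R_a(i)$ on $x_i$ lies in $O_J$, because $F_v$ does not touch $I$. It is false under $y$, hence true under $y^g$, contradicting (D1). Otherwise $i$ lies in an inner gap. That gap was closed under $y$, and its sum has changed by a nonempty sum of distinct basis vectors. This contradicts (D3).

**Counting.** Consider the gap containing $I$ for such a set $J$. The move above it, if there is one, is the lowest move above $I$ in some single variable $X_p$ with at most one move per level. So there are at most $k$ possibilities for it, over all $J$ and $g$. The same holds for the move below.

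Given its bounding moves, the gap is closed under $y^g$ for one value of $g$ if it is inner, for $|V|$ values if it is the top gap, and for $|W|$ values if it is the bottom gap. Including $g=0$, the number of values to avoid is therefore at most
$$1+k^2+k|V|+k|W|=(2K^2-3K+2)+(K-1)|W|<K|W|=|G|.$$
Replacing $y$ by $y^g$ for any other $g$ restores (I3). □

**Theorem 1** (Clause variables)**.** Let $t\ge1$. Every refutation schema for $\Theta(\varphi_t)$ with fewer than $2^t$ clause variables has $2^{\Omega(N)}$ control states at $N$, for all large $N$. Consequently, the least number of clause variables in a subexponential refutation schema for $\Theta(\varphi_t)$ is exactly $2^t$.

*Proof.* The lower bound follows from Lemmas 1 and 3, and the upper bound is Proposition 2. □

The bound $2^{\Omega(N)}$ is optimal for programs, up to the constant in the exponent: a full resolution tree on all atoms has $2^{O(N)}$ nodes. Since the proof of Lemma 3 applies to any subset of the characteristic clauses, deleting tautologies or subsumed clauses does not avoid the lower bound.

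*Remark*: the condition on leaves matters. If *arbitrary* tautologies are admitted as leaves, two clause variables suffice for $\varphi_t$, with mutual recursion and one integer variable holding $N$. Run the procedure of Proposition 2(1) for the single walk starting in $0$, and so learn the correct starting point. Then run it again from that point. Use one variable for the current walk, and collect the $P$-labels of both runs in the other. If the second walk is not accepting, the two runs saw different labels, so the collected clause is a tautology.

### 4.2 Integer variables

Proposition 2 uses either mutual recursion or integer variables. We now show that one cannot drop both. The language is that of [Con16, Definitions 73–74]:

- each resolution symbol has one recursion argument and any number of clause variables;
- it may call earlier symbols, and its case $n+1$ may call the symbol itself at $n$;
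- all arithmetic expressions have the form $\alpha n+\beta$;
- clause symbols $\mathbf C(n)$ are defined by primitive recursion.

**Theorem 2** (Integer variables)**.** Let $t\ge1$. A schema in this language refutes $\mathrm{CL}(\varphi_t\downarrow N)$ for at most finitely many $N$.

*Proof.* Suppose that it does so for a large $N$. Take the program from Lemma 1, prepared as above. All implied constants depend only on the schema and on $t$.

A path consists of *steps*, each traversing one body. Its *itinerary* is its sequence of control states. All recursion arguments are $O(N)$. Each symbol occupies one interval of steps, during which its argument decreases by one. So there are $N^{O(1)}$ itineraries, each of length $O(N)$. Two paths with the same itinerary can be spliced at the beginning of any step.

Call a clause symbol *cumulative* if its case $n+1$ mentions its own value at $n$. Its values then increase with the argument. Unfold all other clause symbols. Apart from the added clauses $R_a(i)$, a constant in a step with argument $\nu$ now consists of:

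- values of cumulative symbols, at arguments $O(N)$;
- boundedly many *explicit* literals, with indices $\alpha\nu+\beta$, where $(\alpha,\beta)$ comes from a fixed finite subset of $\mathbb N\times\mathbb Z$.

For $y\in\{0,1\}^N$, let $\pi(y)$ be the path whose labels are false under $y$. Its output $C(y)$ is false under $y$. Hence it is a complete clause of the accepting walk that agrees with $y$. A constant on a path is *used* if it is passed on to the output.

Call a subset of $\{0,1\}^N$ *large* if it has density $N^{-O(1)}$. Only $O(\log N)$ coordinates can be constant on a large set.

**Fixing the itinerary.** By the pigeonhole principle, there is a large set $Y_0$ on which the following are fixed:

- the itinerary of $\pi(y)$;
- the values of the boundedly many $x_i$ that occur in the schema as pivots with a constant index;
- for each cumulative symbol, the largest argument, if any, at which it occurs in a used constant.

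Let $D$ be the union of the corresponding values of the cumulative symbols. Then $D\subseteq C(y)$ for all $y\in Y_0$. A move of $D$ at level $i$ determines $y_i$, so $D$ contains $O(\log N)$ moves.

**Finding a step.** Let $y\in Y_0$. At least $N/2$ levels satisfy $a(i)>t$. For all but $O(\log N)$ of them, the move of $C(y)$ at that level occurs in used constants only as an explicit literal. Take the last such occurrence of each move.

Among these occurrences, $\Omega(N)$ share a resolution symbol and an expression $\alpha\nu+\beta$. The argument $\nu$ decreases along the path, and the index of $z(i,a,c)$ increases with the level. So they lie in distinct steps, in order of decreasing level.

Let $i_0$ be the lowest of their levels, $\tau$ its step, and $U(y)$ the set of the other levels. From step $\tau$ on, the used constants contain the move of level $i_0$ but no move with level in $U(y)$. Let $J$ be the set of variables whose values at the beginning of step $\tau$ are passed on to the output. Choose a large $Y\subseteq Y_0$ on which $\tau$ and $J$ are fixed.

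**Few coordinates affect the itinerary.** Let $Y^*\supseteq Y$ consist of all assignments that have the fixed itinerary and the fixed values at pivots with a constant index. Given those values, membership in $Y^*$ is a conjunction of one condition per step, saying that the body leads to the prescribed next call or to a leaf.

Each condition involves $O(1)$ unfixed coordinates, and each such coordinate occurs in $O(1)$ conditions. If $b$ conditions are nontrivial, then $\Omega(b)$ of them involve disjoint coordinates, so $Y^*$ has density $2^{-\Omega(b)}$. Hence $b=O(\log N)$, and membership in $Y^*$ depends on $O(\log N)$ coordinates.

**Splicing.** Fix $y\in Y$. Choose $i\in U(y)$ that is not one of these coordinates and is not constant on $Y$. Flip $y_i$ to obtain $y'\in Y^*$. Let $X'$ be the value of $X_J$ at the beginning of step $\tau$ on $\pi(y')$.

For any $y''\in Y$, follow $\pi(y')$ up to step $\tau$ and $\pi(y'')$ from there on. The output contains $X'$, so each literal of $X'$ is false under $y'$ or under $y''$. A literal of $X'$ that is true under $y'$ would thus be false throughout $Y$, and in particular under $y$. It would be a literal on $x_i$, which is not constant on $Y$. Therefore $y'$ falsifies $X'$, and all moves of $X'$ agree with $y'$.

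Now take $y''=y$. The output consists of $X'$ and a part of $C(y)$ that contains the move of level $i_0$ and no move of level $i$. So all its moves agree with $y'$. As the output is live, they form a walk starting in $V$.

Let $\Delta$ be the set of levels above $i_0$. The starting point of the move at level $i_0$ lies both in $V+\sigma_{y'}(\Delta)$ and in $V+\sigma_y(\Delta)$. Since $i\in\Delta$, this gives $e_{a(i)}\in V$, contradicting $a(i)>t$. □

*Remark*: Theorem 6 of [Con16] uses a clause set that depends only on the parity of $N$. Let $\gamma_0$ and $\gamma_1$ refute its even and odd instances, and define
$$\boldsymbol\eta(0)\equiv\gamma_0,\quad \boldsymbol\eta(n+1)\equiv\gamma_1,\qquad \boldsymbol\rho(0;u,u')\equiv\boldsymbol\eta(u),\quad \boldsymbol\rho(n+1;u,u')\equiv\boldsymbol\rho(n;u',u).$$
Then $\boldsymbol\rho(n;0,1)$ is a primitive recursive refutation schema with integer variables. So that theorem does not hold as stated.

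## 5 Conclusion

Saturation lets one clause variable do work that otherwise needs $2^t$ of them on $\varphi_t$, unless integer arguments grow exponentially. For proof schemata with one recursive symbol and a layered characteristic term, the worst-case number needed by subexponential schemata is $2^{\Theta(s)}$, where $s$ is the number of formulas in the end-sequent of that symbol. In the language that [Con16] uses for top clause sets, saturation cannot be removed at all.

This also limits the schematic subsumption principle proposed in [Con16, Chapter 7]. The characteristic clauses of $\varphi_t$ subsume a top clause set. Any principle that turns its one-variable refutation into a subexponential refutation schema from those clauses must introduce $2^t$ clause variables.

### Further work

Theorem 1 does not exclude schemata with few clause variables that store their history in exponentially large integers. We do not know whether this can help when the arithmetic is linear.

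Our primitive recursive refutation uses $2K^2$ integer variables, while Theorem 2 shows only that one is needed. It is open whether their number gives a second infinite hierarchy.
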